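\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A Short Proof of the Corrected Central-Cloud Bound for
Hierarchical Federated Learning with Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical federated learning (HFL) with mobility, vehicles change
edge servers during training. The main theorem of Chen et al.\ (2023)
bounds the distance between the resulting cloud model and centralized
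gradient descent. Its printed formula omits a factor $\eta\beta$, the
learning rate times the smoothness constant, and can be negative. In this
paper, we derive a stronger form of the corrected bound from one identity
and two scalar recurrences, without analyzing any edge model. The proof
covers every learning rate and every mobility pattern, provided that edge
aggregations are at least two local updates apart. We also settle the
remaining case, where the corrected bound holds in general only if a
cloud epoch has at most three updates, and we give a mobility-dependent
bound that is valid for all aggregation periods.
\end{abstract}

\section{Introduction}

Hierarchical federated learning (HFL) places edge servers between the
devices and the cloud \cite{liu,abad}. Models are averaged at the edge
after every $\tau_l$ local updates, and at the cloud after every
$L=\tau_l\tau_e$ updates. When the devices are vehicles, the groups being
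averaged keep changing. Since the vehicles hold different data, it is
natural to ask how far the cloud model can drift from centralized
training in one cloud epoch.

For a single server, this drift is bounded in \cite{wang} by
\begin{equation}\label{r}
r(L,\eta,\delta)=\frac{\delta}{\beta}\big[(1+\eta\beta)^L-1\big]
-L\eta\delta,
\end{equation}
where $\eta$ is the learning rate, $\beta$ is the smoothness constant,
and $\delta$ measures the heterogeneity of the devices. Static
hierarchies are analyzed in \cite{liu,jwang}, and updates lost through
mobility are studied in \cite{feng}. The work closest to ours is that of
Chen et al.\ \cite{chen}. With $\Delta^{[j]}$ denoting the heterogeneity
of the edge groups at the $j$-th aggregation of the epoch, let
\begin{equation}\label{U}
U(c)=r(L,\eta,\delta)
-c\,\eta\tau_l\sum_{j=1}^{\tau_e-1}j\big(\delta-\Delta^{[j]}\big).
\end{equation}
Theorem~1 of \cite{chen}, which reappears as Theorem~2 of \cite{chen2},
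asserts that the drift is at most $U(1)$. The argument in \cite{chen} has
three lemmas: a three-case recursion for the cloud, an estimate for each
vehicle imported from \cite{wang}, and an induction for each edge server.

A new proof meets two obstacles. First, \emph{the theorem is false as
printed}, because $U(1)$ can be negative. Lemma~3 of \cite{chen},
averaged over the edges, saves $\eta j\tau_l(\delta-\Delta^{[j]})$ at the
$j$-th aggregation, and Lemma~1 there multiplies this saving by
$\eta\beta$. The substitution described in \cite{chen} thus yields
$U(\eta\beta)$, which we call the \emph{corrected bound}. Second,
restoring this factor does not repair the argument, since the estimates
for individual vehicles and edges also fail.

We avoid those estimates altogether by writing a gradient step in terms
of the identity and a nonexpansive map. This representation is classical
\cite{bh}. Nonexpansiveness is used to compare two training trajectories
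in \cite{hardt}, and the equivalent co-coercivity inequality is used for
local SGD in \cite{woodworth}. The comparison with a virtual centralized
sequence is taken from \cite{wang}. Our contributions are the following.
\begin{itemize}
\item We prove in a few lines that the drift is at most $U(c)$ whenever
$0\le c\le\eta\beta\tau_l/2$ (Theorem~\ref{main}). Under the assumptions
of \cite{chen}, this gives the corrected bound for all $\tau_l\ge2$, and
the printed bound when $\eta\beta\tau_l\ge2$.
\item We determine exactly the periods for which the corrected bound is
valid, both with and without convexity (Corollary~\ref{exact}). For the
other periods, Theorem~\ref{mob} supplies a replacement. Neither result
is needed for Theorem~\ref{main}.
\end{itemize}

Section~\ref{sys} recalls the training procedure, and Section~\ref{ana}
proves the bounds. The counterexamples are given in Section~\ref{ex},
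followed by a summary in Section~\ref{con}.

\section{HFL Systems}\label{sys}

We use the model of \cite{chen}. Vehicle $m\in\{1,\dots,M\}$ holds a
fraction $\alpha_m>0$ of the data and has a loss
$f_m:\mathbb{R}^d\to\mathbb{R}$. The global loss is
$F=\sum_m\alpha_mf_m$, where $\sum_m\alpha_m=1$. At iteration $t$, the
edge servers partition the vehicles into groups $\mathcal{E}_n^{(t)}$;
empty groups are ignored. These partitions may vary arbitrarily with $t$.
The weight and the loss of a group are
\[
\theta_n^{(t)}=\sum_{m\in\mathcal{E}_n^{(t)}}\alpha_m,\qquad
F_n^{(t)}=\sum_{m\in\mathcal{E}_n^{(t)}}
\frac{\alpha_m}{\theta_n^{(t)}}f_m .
\]

\subsection{Mob-HierFAVG}

Fix any cloud epoch and count iterations $t=0,\dots,L$ from its start,
when all vehicles hold the same model. Iteration $t$ has two stages.

(1) \emph{Local update.} Vehicle $m$ computes
$\bw_m^{(t-1)}-\eta\nabla f_m(\bw_m^{(t-1)})$, where $\eta>0$. Gradients
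are full-batch, as in the analysis of \cite{chen}.

(2) \emph{Aggregation.} If $\tau_l\mid t$, each of these vectors is
replaced by the $\alpha$-weighted mean over its group
$\mathcal{E}_n^{(t)}$, or over all vehicles if $t=L$. Otherwise it is
kept. The result is $\bw_m^{(t)}$.

\section{Convergence Analysis}\label{ana}

\subsection{Definitions}

All norms are Euclidean.

\begin{defi}
Let $\delta_m$ and $\Delta_n^{(t)}$ satisfy, for all $\bw$,
\begin{align*}
\norm{\nabla f_m(\bw)-\nabla F(\bw)}&\le\delta_m,\\
\norm{\nabla F_n^{(t)}(\bw)-\nabla F(\bw)}&\le\Delta_n^{(t)}.
\end{align*}
Set $\delta=\sum_m\alpha_m\delta_m$ and
$\Delta^{[j]}=\sum_n\theta_n^{(j\tau_l)}\Delta_n^{(j\tau_l)}$.
\end{defi}

The virtual cloud model is $\bu^{(t)}=\sum_m\alpha_m\bw_m^{(t)}$. The
virtual centralized model starts at $\bv^{(0)}=\bu^{(0)}$ and obeys
$\bv^{(t+1)}=\bv^{(t)}-\eta\nabla F(\bv^{(t)})$ for $0\le t<L$. For the
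errors $\be_m^{(t)}=\bw_m^{(t)}-\bv^{(t)}$, we track the mean of the
norms and the norm of the mean:
\[
S_t=\sum_m\alpha_m\norm{\be_m^{(t)}},\qquad
D_t=\Big\lVert\sum_m\alpha_m\be_m^{(t)}\Big\rVert .
\]
Thus $S_0=D_0=0$, and $D_L=\norm{\bu^{(L)}-\bv^{(L)}}$ is the
\emph{central-cloud difference} of \cite{chen}. Finally, the vectors
$\bb_m^{(t)}=\nabla f_m(\bv^{(t)})-\nabla F(\bv^{(t)})$ satisfy
\begin{equation}\label{b}
\sum_m\alpha_m\norm{\bb_m^{(t)}}\le\delta,\qquad
\sum_m\alpha_m\bb_m^{(t)}=0 .
\end{equation}

\begin{remark}
In the $k$-th epoch, our $\Delta^{[j]}$ is the quantity indexed by
$(k-1)\tau_e+j$ in \cite{chen2}. The index printed in \cite{chen} is
$k\tau_e+j$, one epoch later. Theorem~\ref{main} and the counterexamples
hold under either reading.
\end{remark}

\subsection{Convergence}

\begin{assu}\label{as}
Each $f_m$ is convex and $\beta$-smooth, that is, $\nabla f_m$ is
$\beta$-Lipschitz, with $\beta>0$.
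\end{assu}

The losses are also assumed Lipschitz in \cite{chen}, which we do not
need. We include a proof of the one classical fact that we use.

\begin{lemma}[\cite{bh}]\label{refl}
Under Assumption~\ref{as}, the map
$R_m(\bw)=\bw-\frac2\beta\nabla f_m(\bw)$ is $1$-Lipschitz.
\end{lemma}

\begin{proof}
If $f_m$ is $C^2$, then $0\preceq\nabla^2f_m\preceq\beta I$, so the
Jacobian of $R_m$ is symmetric with eigenvalues in $[-1,1]$. In general,
apply this to mollifications of $f_m$. They are convex and
$\beta$-smooth, and their gradients tend to $\nabla f_m$ pointwise.
\end{proof}

\begin{theorem}\label{main}
Under Assumption~\ref{as}, for every $\eta>0$, every mobility pattern,
and $0\le c\le\eta\beta\tau_l/2$,
\[
D_L\le r(L,\eta,\delta)-2r(L,\eta/2,\delta)\le U(c).
\]
In particular, $D_L\le U(\eta\beta)$ whenever $\tau_l\ge2$.
\end{theorem}

\begin{proof}
Put $q=\eta\beta/2$, so that
$\bw-\eta\nabla f_m(\bw)=(1-q)\bw+qR_m(\bw)$. After local update $t+1$,
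the error of vehicle $m$ is therefore
\[
(1-q)\be_m^{(t)}+q\bz_m-\eta\bb_m^{(t)},
\]
where $\bz_m=R_m(\bw_m^{(t)})-R_m(\bv^{(t)})$ has norm at most
$\norm{\be_m^{(t)}}$. Aggregation preserves the mean error and, by the
triangle inequality, does not increase the mean norm. Hence \eqref{b}
gives
\begin{equation}\label{rec}
\begin{aligned}
S_{t+1}&\le(|1-q|+q)S_t+\eta\delta,\\
D_{t+1}&\le|1-q|D_t+qS_t .
\end{aligned}
\end{equation}
Replacing $|1-q|$ by $1+q$ and solving with equality, we obtain
$S_t\le h_t$ and $D_t\le H_t$, where
\begin{align*}
h_t&=\tfrac\delta\beta\big[(1+2q)^t-1\big],\\
H_t&=\tfrac\delta\beta\big[(1+2q)^t-2(1+q)^t+1\big].
\end{align*}
By \eqref{r}, $H_L=r(L,\eta,\delta)-2r(L,\eta/2,\delta)$, which proves
the first inequality. The second follows from the binomial theorem,
$\binom L2\ge\tau_l^2\binom{\tau_e}2$, and $\Delta^{[j]}\ge0$:
\begin{align}
2r(L,\eta/2,\delta)&\ge\frac{\eta^2\beta\delta}{2}\binom L2
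\label{bin}\\
&\ge c\,\eta\tau_l\sum_{j=1}^{\tau_e-1}j\big(\delta-\Delta^{[j]}\big).
\notag\qedhere
\end{align}
\end{proof}

\begin{remark}
If $\eta\le2/\beta$, then $q\le1$, and \eqref{rec} immediately gives
$S_t\le\eta\delta t$ and $D_L\le\frac14\eta^2\beta\delta L(L-1)$. This
bound is quadratic in $L$, whereas \eqref{U} is exponential. It covers
the range $\eta\le1/\beta$ in which \cite{chen} applies its theorem to
the training loss.
\end{remark}

\subsection{Impact of Mobility}

The proof above needs no edge quantities because, for $\tau_l\ge2$,
convexity alone saves at least as much as the entire mobility term of
$U(\eta\beta)$. Well-mixed groups give an additional saving, with weights
$\tau_l(\tau_e-j)$ in place of $j$. Let
\[
G=\eta^2\beta\tau_l^2\sum_{j=1}^{\tau_e-1}
(\tau_e-j)\big(\delta-\Delta^{[j]}\big).
\]

\begin{theorem}\label{mob}
If each $f_m$ is $\beta$-smooth, then for all $\eta,\tau_l,\tau_e$ and
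every mobility pattern,
\[
D_L\le r(L,\eta,\delta)-G .
\]
If each $f_m$ is also convex, then $D_L\le H_L-G/2$.
\end{theorem}

\begin{proof}
A local update adds $-\eta(\bg_m^{(t)}+\bb_m^{(t)})$ to $\be_m^{(t)}$,
where $\bg_m^{(t)}=\nabla f_m(\bw_m^{(t)})-\nabla f_m(\bv^{(t)})$ has
norm at most $\beta\norm{\be_m^{(t)}}$. By \eqref{b},
$D_{t+1}\le D_t+\eta\beta S_t$ and
$S_{t+1}\le(1+\eta\beta)S_t+\eta\delta$, so again $S_t\le h_t$.

Let $s=(j-1)\tau_l<t\le j\tau_l$ with $t<L$. No averaging takes place
strictly between $s$ and $t$, so adding the increments gives
\[
S_t-S_s\le\eta\beta\sum_{i=s}^{t-1}h_i+\eta(t-s)\delta=h_t-h_s .
\]
If $t=j\tau_l$, we average over each group $\mathcal{E}_n^{(t)}$ before
taking norms. The mean of $\bb_m^{(i)}$ over this group is
$\nabla F_n^{(t)}(\bv^{(i)})-\nabla F(\bv^{(i)})$, wherever its members
were at time $i$. The term $\eta\tau_l\delta$ can then be replaced by
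$\eta\tau_l\Delta^{[j]}$. By induction over the edge periods,
\[
h_t-S_t\ge\eta\tau_l\sum_{1\le j\le t/\tau_l}
\big(\delta-\Delta^{[j]}\big),\qquad 0\le t<L .
\]
Summing over $t$ gives $\eta\beta\sum_{t<L}(h_t-S_t)\ge G$. The first
claim follows, since $D_L\le\eta\beta\sum_{t<L}S_t$ and
$\eta\beta\sum_{t<L}h_t=r(L,\eta,\delta)$.

For convex losses, \eqref{rec} and $D_t\le H_t$ give
\[
H_{t+1}-D_{t+1}\ge H_t-D_t+q(h_t-S_t),
\]
and summing proves the second claim.
\end{proof}

Both bounds decrease when any $\Delta^{[j]}$ with $1\le j<\tau_e$
decreases, as the discussion in \cite{chen} anticipates. However, they
give the most weight to the earliest aggregations of the epoch.

\begin{coro}\label{exact}
Fix $\tau_l$ and $\tau_e$. The bound $D_L\le U(\eta\beta)$ holds for all
learning rates, all mobility patterns, and
\begin{enumerate}
\item all convex $\beta$-smooth losses if and only if $\tau_l\ge2$ or
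$\tau_e\le3$;
\item all $\beta$-smooth losses if and only if $\tau_e\le\tau_l+1$.
\end{enumerate}
\end{coro}

\begin{proof}
Necessity is shown in Section~\ref{ex}. For sufficiency, choose the
smallest admissible $\Delta_n^{(t)}$, which can only lower
$U(\eta\beta)$. By the triangle inequality,
$d_j=\delta-\Delta^{[j]}$ then lies in $[0,\delta]$. If
$\tau_e\le\tau_l+1$, we have $\tau_l(\tau_e-j)\ge j$ for all $j<\tau_e$,
so the first bound of Theorem~\ref{mob} suffices. In view of
Theorem~\ref{main}, only the convex case $(\tau_l,\tau_e)=(1,3)$ remains.
It follows from the second bound of Theorem~\ref{mob} and \eqref{bin},
because $\frac12(3\delta+2d_1+d_2)\ge d_1+2d_2$.
\end{proof}

\section{Counterexamples}\label{ex}

\subsection{Settings}

We take four vehicles, two edge servers, $d=1$, and $\beta=1$. For a
rational $\epsilon\in(0,1)$, let
\[
\alpha=\tfrac12(\epsilon,\epsilon,1-\epsilon,1-\epsilon),\qquad
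p=(1/\epsilon,-1/\epsilon,0,0),
\]
and $f_m(w)=\phi(w)-p_mw$. The function $\phi$ is given by either
\begin{align*}
\phi'(w)&=\min\{\max\{w,0\},1\}&&\text{(convex), or}\\
\phi'(w)&=\min\{|w|,1\}&&\text{(nonconvex)}.
\end{align*}
All these losses are Lipschitz and $1$-smooth, so the convex choice
satisfies Assumption~1 of \cite{chen} in full. We have $F=\phi$,
$\delta_m=|p_m|$, and $\delta=1$. Training starts at $0$, and we examine
the first epoch, in which $v^{(t)}=0$. Later epochs repeat its schedule.

Two partitions are used. Partition $A$ has groups $\{1,3\}$ and
$\{2,4\}$, and gives $\Delta^{[j]}=1$. Partition $B$ has groups
$\{1,2,3\}$ and $\{4\}$, and gives $\Delta^{[j]}=0$. Put
\[
a=(1,-1,1,-1),\quad a'=(\gamma,\gamma,\gamma,-1),\quad
\gamma=\tfrac{1-\epsilon}{1+\epsilon}.
\]
Averaging over $A$ sends both $p$ and $a$ to $a$. Averaging over $B$
sends $p$ to $0$, and both $a$ and $a'$ to $a'$.

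Let $\eta\to0$ with everything else fixed. By induction,
$w_m^{(t)}=\eta y_m^{(t)}+O(\eta^2)$, where $y^{(0)}=0$ and $y^{(t+1)}$
is $y^{(t)}+p$ after the scheduled averaging, if any. Moreover,
$\sum_m\alpha_my_m^{(t)}=0$ and
$u^{(L)}=-\eta\sum_{t<L}\sum_m\alpha_m\phi'(w_m^{(t)})$. With
$Y_t=\sum_m\alpha_m|y_m^{(t)}|$, it follows that
\begin{equation}\label{exp}
D_L=\kappa\eta^2\sum_{t<L}Y_t+O(\eta^3),
\end{equation}
where $\kappa=\frac12$ for the convex choice and $\kappa=1$ for the
nonconvex one. We compare this with \eqref{U}, using
$r(L,\eta,1)=\binom L2\eta^2+O(\eta^3)$.

\subsection{Results}

(1) \emph{The printed bound fails for every $\tau_l$ and every
$\tau_e\ge2$.} Take the convex losses and use $B$ throughout. Then
$U(1)=-\eta\tau_l\binom{\tau_e}2+O(\eta^2)$, which is negative for small
$\eta$. For example, $\tau_l=\tau_e=2$ and $\eta=0.1$ give
$U(1)=0.0641-0.2<0$. Likewise, for any $\lambda>1$,
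\[
U(\lambda\eta\beta\tau_l)
=\Big[\tbinom L2-\lambda\tau_l^2\tbinom{\tau_e}2\Big]\eta^2+O(\eta^3)
\]
is negative for large $\tau_e$ and small $\eta$. The range of $c$ in
Theorem~\ref{main} is thus optimal up to a factor of two.

(2) \emph{The corrected bound fails for $\tau_l=1$ and $\tau_e\ge4$.}
Take the convex losses with $\epsilon=\frac14$. Use $A$ at the first
aggregation and $B$ afterwards. Then $y^{(1)}=a$ and $Y_1=1$, while
$y^{(t)}=a'$ and $Y_t=1-\epsilon=\frac34$ for $2\le t<L$. By \eqref{exp},
\[
D_L\ge\tfrac54\eta^2+O(\eta^3),\qquad U(\eta\beta)=\eta^2+O(\eta^3).
\]
This example also contradicts Lemmas~2 and~3 of \cite{chen}. At $t=2$,
vehicle~4 is alone at its edge server and has $\delta_4=0$, so each lemma
would force $w_4^{(2)}=v^{(2)}=0$. In fact $w_4^{(2)}=-\eta$, a value
inherited from its previous group.

(3) \emph{Without convexity, the corrected bound fails for
$\tau_e\ge\tau_l+2$.} Take the nonconvex losses. Use $A$ at the
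aggregations $j\le\tau_e-2$ and $B$ at $j=\tau_e-1$. Write
$t=j\tau_l+s$ with $0\le s<\tau_l$. For $j\le\tau_e-2$, we have
$y^{(t)}=j\tau_la+sp$ and $Y_t=t$. For $j=\tau_e-1$, we have
$y^{(t)}=(L-2\tau_l)a'+sp$, so $Y_t\to t-\tau_l$ as $\epsilon\to0$. Hence
\[
\lim_{\epsilon\to0}\sum_{t<L}Y_t=\tbinom L2-\tau_l^2
>\tbinom L2-\tau_l(\tau_e-1).
\]
The right side equals $\lim_{\eta\to0}U(\eta\beta)/\eta^2$. By
\eqref{exp}, the bound fails once $\epsilon$ and then $\eta$ are taken
small enough. Convexity therefore cannot be dropped from
Theorem~\ref{main}.

\section{Conclusion}\label{con}

We have proved the central-cloud bound of Chen et al., with its missing
factor $\eta\beta$ restored, for all aggregation periods for which it is
true. For $\tau_l\ge2$, a stronger bound follows from two scalar
recurrences, and the only facts needed about aggregation are that it
preserves the mean error and does not increase the mean norm. The printed
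formula is false in general. The benefit of well-mixed edge groups
persists in Theorem~\ref{mob}, which holds for all periods.

\end{document}
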